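# A Short Proof That Distributed SGD Is Stable Under Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous training saves waiting time, but it updates the model with gradients taken at outdated points. Regatti, Tendolkar, Zhou, Gupta and Liang proved that distributed stochastic gradient descent (SGD) remains uniformly stable in this setting for smooth, Lipschitz, nonconvex losses. Their proof derives and solves a recursion with delayed terms. We prove their theorem in a few lines by tracking the length of the path traced by the difference of two runs. This length bounds all past distances at once, so the delays never enter the recursion. The argument recovers the original constants and also gives a stronger bound, valid for arbitrary learning rates and independent of the delays.

## I. Introduction

Algorithmic stability explains why a model trained by SGD can perform well on unseen data. If replacing one training example barely changes the output, then the expected training and test losses are close [1]. Hardt, Recht and Singer [2] established this property for serial SGD, including for nonconvex losses.

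On large datasets, gradients are often computed by several workers and combined by a parameter server. When the machines do not wait for one another, each update depends on several earlier iterates. The current distance between two runs then no longer controls the next one, so the serial analysis does not apply directly.

Regatti et al. [3] addressed this difficulty. Consider an $L$-Lipschitz, $\beta$-smooth loss, $n$ examples, delays at most $\bar\tau$, and learning rates $\gamma_t\le c/(t+3)$. Their main result [3, Theorem 1] states that the stability after $T$ updates satisfies

$$
\epsilon_{\rm stab}\le \frac{2L^2\,(T+3)^{\beta c(\bar\tau+1)}}{n\beta(\bar\tau+1)}. \tag{1}
$$

Their proof has three stages. It first derives a recursion containing a maximum over a window of past distances. It then proves a lemma that solves such recursions as a sum of products. Finally, it estimates that sum through two integral comparisons.

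### A. Our Contributions

We prove (1), with no added hypothesis, from the single inequality

$$
u_{t+1}\le(1+\beta\gamma_t)\,u_t ,
$$

where $u_t$ is an affine function of the expected path length. There is no windowed maximum, no lemma on delayed sequences and no sum of products. The complete proof is in Appendices A and B and uses no result from the literature.

The proof also shows that (1) holds with $\bar\tau$ replaced by $0$, whatever the actual delays are. Starting the same inequality at a later time recovers the bounded-loss result [3, Theorem 2].

### B. Related Work

**Distributed asynchronous SGD:** Convergence under delays is studied in [4]–[6]. Recursions with a windowed maximum are a standard tool for this purpose; see Feyzmahdavian and Johansson [7]. They are useful there because the error must be shown to decrease. A nonconvex stability bound only has to limit growth, so a nondecreasing majorant suffices. Passing to such a majorant is a classical idea. It underlies the usual proof of the Grönwall–Bellman inequality [8] and continuous-dependence estimates for delay equations [9]. Our contribution is to apply it to the two coupled runs, before any delayed recursion is written down.

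**Generalization error of SGD:** The coupling of two runs, the growth factor $1+\beta\gamma_t$, and the burn-in argument of Appendix C come from [2]. For synchronous mini-batch methods, Nikolakakis, Karbasi and Kalogerias [10] combine a pathwise recursion with a count of how often the replaced example is selected. We treat sampling in the same way. Zhang et al. [11] use negative curvature to prove lower bounds for serial SGD, as does our example in Section IV.

Later work on asynchronous methods treats convex quadratic losses by generating functions [12], decentralized networks [13], and weaker assumptions on the loss or the data [14], [15]. Our description of [13]–[15] is based on their abstracts. The closest work to ours is [3], whose proof of (1) is the simplest earlier one we know.

## II. Problem Formulation and Preliminaries

We use the model of [3]. Let $\mathcal S=(\mathbf z_1,\dots,\mathbf z_n)$ be drawn i.i.d. from a distribution $\mathcal D$. For $\mathbf w\in\mathbb R^d$, the empirical and population risks of a loss $f$ are

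$$
F_n(\mathbf w)=\frac1n\sum_{i=1}^n f(\mathbf w;\mathbf z_i),
\qquad
F(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D}\,f(\mathbf w;\mathbf z).
$$

### A. Distributed Asynchronous SGD

The indices $1,\dots,n$ are split, possibly at random, into $p$ blocks of size $n/p$, one per worker. For update $t$, worker $j$ draws an index $\xi(j,t)$ uniformly from its block. Starting from a fixed $\mathbf w_0$, the server computes, for $t=0,\dots,T-1$,

$$
\mathbf w_{t+1}=\mathbf w_t-\gamma_t\mathbf g_t,
\qquad
\mathbf g_t=\frac1p\sum_{j=1}^p\nabla f\big(\mathbf w_{t-\tau(j,t)};\mathbf z_{\xi(j,t)}\big). \tag{2}
$$

The learning rates $\gamma_t\ge0$ and the integer delays $\tau(j,t)\ge0$ are fixed in advance, and $\mathbf w_s=\mathbf w_0$ for $s<0$. In [3], the delays are also bounded by $\bar\tau$ and grow by at most one per update. We need neither restriction.

We write $\mathbb E$ for expectation over the partition and the sampled indices, which are chosen independently of the data.

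### B. Stability and Generalization Error

Let $\mathcal S'$ agree with $\mathcal S$ except at one index. Run (2) on both datasets with the same initial point, delays, partition and sampled indices, and mark the second run by primes. The uniform stability is

$$
\epsilon_{\rm stab}=\sup_{\mathcal S,\mathcal S',\mathbf z}\ \mathbb E\big[f(\mathbf w_T;\mathbf z)-f(\mathbf w_T';\mathbf z)\big].
$$

By [2, Theorem 2.2], $\big|\mathbb E_{\mathcal S}\mathbb E[F_n(\mathbf w_T)-F(\mathbf w_T)]\big|\le\epsilon_{\rm stab}$. Each stability bound below is therefore also a bound on the expected generalization error.

## III. Stability of Distributed Asynchronous SGD for Nonconvex Losses

We use the following part of the hypotheses of [3].

**Assumption 1.** *There are $L,\beta>0$ such that, for every $\mathbf z$, the function $f(\cdot;\mathbf z)$ is differentiable and, for all $\mathbf v,\mathbf w$,*

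$$
\|\nabla f(\mathbf w;\mathbf z)\|\le L,
\qquad
\|\nabla f(\mathbf w;\mathbf z)-\nabla f(\mathbf v;\mathbf z)\|\le\beta\|\mathbf w-\mathbf v\|.
$$

In particular, $f(\cdot;\mathbf z)$ is $L$-Lipschitz.

Fix $\mathcal S,\mathcal S'$ that differ only at index $i$, and let $h_t$ be the fraction of workers that draw $i$ at update $t$. Exactly one worker holds $i$, and it draws $i$ with probability $p/n$. Hence

$$
\mathbb E\,h_t=\frac1p\cdot\frac pn=\frac1n. \tag{3}
$$

The quantity we track is

$$
\ell_t=\sum_{s=0}^{t-1}\gamma_s\|\mathbf g_s-\mathbf g_s'\|,\qquad \ell_0=0 .
$$

It is the length of the polygonal path through the points $\mathbf w_s-\mathbf w'_s$, $0\le s\le t$.

**Proposition 1.** *Under Assumption 1, on every sample path,*

$$
\|\mathbf w_s-\mathbf w_s'\|\le\ell_t\qquad(s\le t\le T), \tag{4}
$$

$$
\|\mathbf g_t-\mathbf g_t'\|\le\beta\ell_t+2Lh_t\qquad(0\le t<T). \tag{5}
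$$

Inequality (4) treats fresh and stale iterates alike, which is why no delay appears in (5). The left side of (5), multiplied by $\gamma_t$, is exactly $\ell_{t+1}-\ell_t$. The length thus controls its own growth, and the main result follows.

**Theorem 1 (Stability bound).** *Under Assumption 1, for all delays and learning rates,*

$$
\epsilon_{\rm stab}\le\frac{2L^2}{n\beta}\left[\prod_{t=0}^{T-1}(1+\beta\gamma_t)-1\right]. \tag{6}
$$

*If $\gamma_t\le c/(t+3)$ for some $c>0$, then (1) holds for every $\bar\tau\ge0$.*

Taking $\bar\tau$ to be a bound on the delays gives [3, Theorem 1]. Taking $\bar\tau=0$ gives $\epsilon_{\rm stab}\le 2L^2(T+3)^{\beta c}/(n\beta)$ for every delay sequence. Thus $c$ need not shrink with the delay to preserve this stability guarantee, although convergence may still require smaller steps.

The factor $\bar\tau+1$ enters [3] when one delayed distance is bounded by the sum of all distances in its window. Avoiding that step would improve the exponent there too, but would leave all three stages of the proof in place.

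Our proof uses the sampling rule only through (3). It needs no independence between updates, so it also covers a worker that resends an old gradient at prescribed times.

For bounded losses, the burn-in argument of [2] lowers the exponent of $T$.

**Theorem 2.** *Let Assumption 1 hold, with $0\le f\le1$ and $\gamma_t\le c/(t+3)$ for some $c>0$. For all delays and every $k\ge\beta c$,*

$$
\epsilon_{\rm stab}\le\frac{(1+1/k)\,p^{\frac{k}{k+1}}}{n}\,(2L^2c)^{\frac1{k+1}}\,(T+3)^{\frac k{k+1}}. \tag{7}
$$

The weighted arithmetic–geometric mean inequality gives $p^{k/(k+1)}\le(kp+1)/(k+1)$, so

$$
(1+1/k)\,p^{\frac k{k+1}}\le p+\frac1k\le p+\frac{p^{1/(k+1)}}{k}.
$$

The last expression is the prefactor in [3, Theorem 2]. That theorem therefore follows from (7) with $k=\beta c(\bar\tau+1)$.

## IV. Evaluation on an Example

We check that the constant in (6) cannot be improved in general. This section is not used in the proofs of the theorems.

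Take $d=1$, $w_0=0$, $p=n$, zero delays, and

$$
f(w;z)=\frac{L^2}{\beta}\Big(1+\cos\big(\beta w/L+z\big)\Big).
$$

This loss is nonnegative and satisfies Assumption 1. Let $\mathcal S=(0,\dots,0,\pi/2)$ and $\mathcal S'=(0,\dots,0,-\pi/2)$. Both runs are deterministic, $w_t'=-w_t$, and

$$
w_{t+1}=w_t+\gamma_tL\left[\frac{n-1}{n}\sin\frac{\beta w_t}{L}+\frac1n\cos\frac{\beta w_t}{L}\right].
$$

Fix $T$ and the learning rates, and let $n\to\infty$. By induction, $nw_t\to x_t$, where $x_0=0$ and $x_{t+1}=x_t+\gamma_t(\beta x_t+L)$. Hence $\beta x_T+L=L\prod_{t<T}(1+\beta\gamma_t)$. At the test point $z=-\pi/2$,

$$
n\big[f(w_T;z)-f(w_T';z)\big]=\frac{2nL^2}{\beta}\sin\frac{\beta w_T}{L}
\ \longrightarrow\ \frac{2L^2}{\beta}\left[\prod_{t=0}^{T-1}(1+\beta\gamma_t)-1\right].
$$

So (6) is attained asymptotically. Particular delay sequences may still admit smaller bounds.

## V. Conclusion

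Measuring the difference of two runs by its path length reduces the stability theorem of [3] to a one-step inequality. The same inequality shows that the synchronous bound holds under every fixed delay sequence. Delays that depend on the values of the training examples lie outside both [3] and our analysis, since the two runs may then read iterates from different times.

## Appendix: Proofs of Main Results

### A. Proof of Proposition 1

The runs start at the same point, so $\mathbf w_s-\mathbf w'_s=-\sum_{0\le r<s}\gamma_r(\mathbf g_r-\mathbf g'_r)$. The triangle inequality gives (4).

Consider update $t$. A worker that does not draw $i$ uses the same example in both runs, at points that are within $\ell_t$ of each other by (4). Its two gradients differ by at most $\beta\ell_t$. For a worker that draws $i$, they differ by at most $2L$. Averaging over the workers gives (5). ∎

### B. Proof of Theorem 1

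Put $u_t=\beta\,\mathbb E\ell_t+2L/n$. By (5) and (3),

$$
u_{t+1}=u_t+\beta\gamma_t\,\mathbb E\|\mathbf g_t-\mathbf g'_t\|\le(1+\beta\gamma_t)\,u_t .
$$

By the Lipschitz property and (4),

$$
\mathbb E\big|f(\mathbf w_T;\mathbf z)-f(\mathbf w'_T;\mathbf z)\big|
\le L\,\mathbb E\ell_T=\frac L\beta(u_T-u_0)
\le\frac{Lu_0}{\beta}\left[\prod_{t=0}^{T-1}(1+\beta\gamma_t)-1\right].
$$

Since $u_0=2L/n$, this proves (6).

If $\gamma_t\le c/(t+3)$, the product is at most $\exp\big(\beta c\sum_{t=0}^{T-1}\frac1{t+3}\big)\le(T+3)^{\beta c}$. Hence

$$
\epsilon_{\rm stab}\le \frac{2L^2(T+3)^{\beta c}}{n\beta}.
$$

Assumption 1 remains true when $\beta$ is replaced by the larger constant $\beta(\bar\tau+1)$. The last bound, applied with that constant, is (1). ∎

### C. Proof of Theorem 2

By enlarging $\beta$, we may assume $k=\beta c$. Define $y>0$ by $p\,y^{k+1}=2L^2c\,(T+3)^k$, and put $m=\min\{\lfloor y\rfloor,T\}$. Let $A$ be the event that $i$ is not drawn at any update $t<m$. A union bound gives $\mathbb P(A^c)\le py/n$.

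On $A$, the first $m$ updates of the two runs coincide, so $\ell_m=0$. Put $v_t=\beta\,\mathbb E[\mathbf 1_A\ell_t]+2L/n$, so that $v_m=2L/n$. Multiplying (5) by $\mathbf 1_A$ and using $\mathbb E[\mathbf 1_Ah_t]\le1/n$ gives $v_{t+1}\le(1+\beta\gamma_t)v_t$, as above.

If $m<T$, then $m+2>y$ and $\sum_{t=m}^{T-1}\frac1{t+3}\le\log\frac{T+2}{m+2}\le\log\frac{T+3}{y}$. Therefore

$$
L\,\mathbb E[\mathbf 1_A\ell_T]\le\frac L\beta\,v_T\le\frac{2L^2}{n\beta}\Big(\frac{T+3}{y}\Big)^k=\frac{py}{nk}.
$$

If $m=T$, then $\mathbb E[\mathbf 1_A\ell_T]=0$, so the same final bound holds. Since $0\le f\le1$,

$$
\mathbb E\big|f(\mathbf w_T;\mathbf z)-f(\mathbf w'_T;\mathbf z)\big|
\le\mathbb P(A^c)+L\,\mathbb E[\mathbf 1_A\ell_T]\le\Big(1+\frac1k\Big)\frac{py}{n}.
$$

Substituting the value of $y$ gives (7). ∎
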